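\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[Coarse embeddings into UMD spaces]{Coarse embeddings into UMD spaces\\ via decoupling of tangent sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that every Banach space which embeds coarsely or uniformly into a UMD space satisfies the upper decoupling inequality for tangent sequences. For Banach function spaces this condition is also sufficient, and we determine the best possible compression. More precisely, for $0<\theta\le1$ a Banach function space $X$ embeds coarsely into a UMD space with compression at least a multiple of $t^\theta$ if and only if its convexification $X^{(1/\theta)}$ is UMD. We further obtain a uniformly convex space, of type $2$ and of cotype $q$ for all $q>2$, which embeds neither coarsely nor uniformly into any UMD space.
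\end{abstract}
\maketitle

\section{Introduction}

A real Banach space $V$ is UMD if for one, and then for every, $p\in(1,\infty)$ there is a constant $\beta$ such that
\[
\Bigl\|\sum_{k=1}^N\eps_kd_k\Bigr\|_p\le\beta\Bigl\|\sum_{k=1}^Nd_k\Bigr\|_p
\]
for all martingale difference sequences $(d_k)$ in $L^p(\Omega;V)$ and all signs $\eps_k$. By a theorem of McConnell and Hitczenko, this happens exactly when tangent martingales have comparable $L^p$ norms, see \cite{McC} and \cite[Section 4.4]{HNVW1}. Bod\'o and Yaroslavtsev \cite{BY} recently removed the moments from this statement. They showed that UMD is equivalent to the estimate
\begin{equation}\label{eq:BY}
\P(g^*>t)\le C\Bigl(\frac{s^p}{t^p}+\P(f^*>s)\Bigr),\qquad s,t>0,
\end{equation}
for the maximal functions of tangent conditionally symmetric processes $f$ and $g$.

Estimate \eqref{eq:BY} refers only to sums of vectors and to their size at two scales. Information of this kind can survive a nonlinear map. For a map $\Phi:X\to V$ between Banach spaces, let
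\[
\rho(t):=\inf_{\|x-y\|\ge t}\|\Phi(x)-\Phi(y)\|,\qquad \omega(s):=\sup_{\|x-y\|\le s}\|\Phi(x)-\Phi(y)\|
\]
be its \emph{compression} and its \emph{expansion}. The map is a \emph{coarse embedding} if $\omega$ is finite and $\rho(t)\to\infty$ as $t\to\infty$. It is a \emph{uniform embedding} if $\omega(0+)=0$ and $\rho(t)>0$ for all $t>0$.

UMD is invariant under uniform homeomorphisms by Ribe's theorem \cite{Ribe}. It does not pass through these embeddings, since $L^1$ embeds into Hilbert space in both senses. The Banach spaces which embed into Hilbert space are the subspaces of $L^0$ \cite{AMM,Ran}. Much less is known for a general UMD target. Mendel and Naor \cite{MN} proved that the embedded space has finite cotype, and Kalton \cite{Kal} proved that it is superreflexive if it has nontrivial type. Neither result excludes any superreflexive space. Further obstructions are known for special targets, such as superstable spaces \cite{BS}, whereas a target of finite cotype may contain every separable metric space coarsely \cite{Univ}.

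The aim of this paper is to find out what remains of the UMD property under such embeddings. First, we show that one half of the McConnell--Hitczenko theorem always remains. If a Banach space $X$ embeds coarsely or uniformly into a UMD space, then it has the \emph{decoupling property}:
\begin{equation}\label{eq:dec}
\Bigl\|\sum_{k=1}^Nd_k\Bigr\|_2\le D\Bigl\|\sum_{k=1}^Ne_k\Bigr\|_2
\end{equation}
for every adapted sequence $(d_k)$ in $L^2(\Omega;X)$ with decoupled tangent sequence $(e_k)$ (Theorem \ref{thm:main}). This is the inequality behind one-sided estimates for stochastic integrals \cite{CV}.

Second, we show that for Banach function spaces there is no other obstruction (Theorem \ref{thm:lattice}). We also obtain a uniformly convex space, of type $2$ and of cotype $q$ for every $q>2$, which embeds into no UMD space (Corollary \ref{cor:example}). We are not aware of an earlier superreflexive example.

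Finally, we determine how well a Banach function space $X$ can be embedded. For $0<\theta\le1$, there is a coarse embedding into a UMD space with
\begin{equation}\label{eq:comp}
\liminf_{t\to\infty}t^{-\theta}\rho(t)>0
\end{equation}
if and only if the convexification $X^{(1/\theta)}$ is UMD (Theorem \ref{thm:sharp}). If $\theta$ is close enough to $1$, depending on the target, then $X$ itself is UMD (Corollary \ref{cor:stable}). We prove the converse of Theorem \ref{thm:main} and the results on compression only for function spaces.

The main tools are nonlinear forms of the decoupling inequality and of Stein's inequality, valid for isometric actions of abelian groups on UMD spaces (Theorem \ref{thm:nonlinear} and Proposition \ref{prop:stein}). Several ideas in the proofs are borrowed. Smoothing by random translations comes from the theory of metric cotype \cite{MN}, and its combination with martingales from \cite{EMN}. The removal of a non-adapted factor by an isometry is the dilation argument for stochastic convolutions \cite{HS}. The passage from tails to moments is the good-$\lambda$ method \cite{Burk73}, used as in \cite{CV,BY}. The lattice arguments are modelled on the theory of $A_\infty$ weights and on \cite{LP,RdF}.

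\section{Decoupled sequences and cocycles}

Let $(d_k)_{k=1}^N$ be adapted to a filtration $(\F_k)_{k=0}^N$, and let $\mu_k$ be the conditional law of $d_k$ given $\F_{k-1}$. A sequence $(e_k)_{k=1}^N$ on an extension of the probability space is a \emph{decoupled tangent sequence} if, given $\F_N$, its terms are independent with laws $\mu_k$. Its law does not depend on the construction. In Sections 3 and 4 we write
\[
f_n:=d_1+\dots+d_n,\qquad g_n:=e_1+\dots+e_n .
\]
A space with the decoupling property \eqref{eq:dec} has finite cotype, and the exponent $2$ can be replaced by any $p\in(0,\infty)$, see \cite[Section 1 and Theorem 4.1]{CV}.

We use freely that UMD spaces have nontrivial type and finite cotype, and that $L^p(\Omega;Y)$ is UMD if $Y$ is UMD and $1<p<\infty$ \cite{HNVW1,HNVW2}. The letter $\beta$ denotes the UMD constant of $Y$ for the exponent under consideration. The following lemma is the standard step in proofs of decoupling.

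\begin{lemma}\label{lem:pair}
Let $Y$ be UMD, $1<p<\infty$, and let $(\xi_k,\xi_k')$ be an adapted sequence of pairs in $L^p(\Omega;Y)$. Assume that, given the past, each pair is exchangeable and has mean zero. Then $\|\sum\xi_k\|_p\le\beta\|\sum\xi_k'\|_p$.
\end{lemma}

\begin{proof}
The terms $(\xi_k'+\xi_k)/2$ and $(\xi_k'-\xi_k)/2$, listed alternately, form a martingale difference sequence with sum $\sum\xi_k'$. Changing the sign of every second term gives $\sum\xi_k$.
\end{proof}

Let $G$ be an abelian group, and let $\pi$ be a representation of $G$ by linear isometries of a Banach space $Y$. A map $b:G\to Y$ is a \emph{cocycle} if
\[
b(x+y)=b(x)+\pi(x)b(y),\qquad x,y\in G.
\]
Then $b(0)=0$ and $\|b(x)-b(y)\|=\|b(x-y)\|$. We extend $\pi$ and $b$ linearly to finitely supported signed measures on $G$. Convolution is written as a product, $[x]$ is the Dirac mass at $x$, and $1:=[0]$. If $\nu$ has total mass zero, then
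\begin{equation}\label{eq:conv}
b(\mu\nu)=\pi(\mu)b(\nu),\qquad\text{so}\qquad\|b(\mu\nu)\|\le\|\mu\|_{\ell^1}\|b(\nu)\|.
\end{equation}

Embeddings produce cocycles by an averaging argument due to Gromov, see \cite{CTV,NP}.

\begin{lemma}\label{lem:mean}
Let $\Phi:X\to V$ be a coarse or uniform embedding, and let $1<p<\infty$. Then there are a space $Y$, finitely representable in $\ell^p(V)$, and a cocycle $b:X\to Y$ such that
\[
\rho(\|x\|)\le\|b(x)\|\le\omega(\|x\|)\le\omega(s)(1+\|x\|/s),\qquad x\in X,\ s>0.
\]
\end{lemma}

\begin{proof}
The last inequality follows by subdividing segments. In particular, $\omega$ is finite in both cases. Let $\mathfrak m$ be an invariant mean on the discrete abelian group $X$. Let $Y$ be the Hausdorff completion of the bounded functions $u:X\to V$ under the seminorm $\mathfrak m(\|u(\cdot)\|^p)^{1/p}$. Since $\mathfrak m$ is a weak$^*$ limit of finitely supported probability measures, $Y$ is finitely representable in $\ell^p(V)$. Take $\pi(x)u:=u(\cdot+x)$ and $b(x):=\Phi(\cdot+x)-\Phi$.
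\end{proof}

If $V$ is UMD, then so is $Y$, and its UMD, type and cotype constants are bounded in terms of $p$ and $V$.

\section{Nonlinear decoupling inequalities}

For trivial $\pi$ and linear $b$, the next theorem is the usual decoupling inequality. In general the increments of $b(f_n)$ contain the operators $\pi(f_{n-1})$, so $b(f_n)$ and $b(g_n)$ need not be tangent.

\begin{theorem}\label{thm:nonlinear}
Let $Y$ be UMD and $1<p<\infty$. There is a constant $C=C_{p,Y}$ such that, for every abelian group $G$, every cocycle $b:G\to Y$ and every adapted sequence $(d_k)$ taking finitely many values in $G$,
\[
\|b(f_N)\|_p\le C\|b(g_N)\|_p .
\]
\end{theorem}

\begin{proof}
By finite cotype, there are $q\in[p,\infty)$ and $c>0$ such that
\[
\Bigl(\sum_i\|y_i\|_p^q\Bigr)^{1/q}\le c\max_\pm\Bigl\|\sum_i\pm y_i\Bigr\|_p
\]
for all finite families in $L^p(\Omega;Y)$. Fix an integer $m$ with $c\beta^3m^{-1/q}\le1/4$. For $I\subset\{1,\dots,N\}$ put $f_I:=\sum_{k\in I}d_k$ and $P_I:=\prod_{k\in I}\mu_k$. Let
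\[
P:=\mu_1\cdots\mu_N,\qquad a:=\|b([g_N]-P)\|_p .
\]
Since $b(P)=\E(b(g_N)|\F_N)$, we have $\|b(P)\|_p\le\|b(g_N)\|_p$ and $a\le2\|b(g_N)\|_p$.

\emph{Step 1: a random part of the sum.} Take variables $U_k,U_k',\chi_k,\chi_k'$, independent of each other and of $\F_N$. Here $U_k,U_k'$ are uniform on $[0,1]$, and $\chi_k,\chi_k'$ are Bernoulli with mean $1/m$. Sample $e_k$ and $e_k'$ from $\mu_k$ by means of $U_k$ and $U_k'$. Let $\mathcal H:=\F_N\vee\sigma(\chi_1,\dots,\chi_N)$, and define
\[
\nu_k:=\chi_k[d_k]+(1-\chi_k)\mu_k,\quad Q_k:=\nu_1\cdots\nu_k,\quad u_k(x):=b\bigl(Q_{k-1}([x]-\mu_k)\bigr),
\]
with $Q_0:=1$. Note that $u_k$ has mean zero with respect to $\mu_k$. Consider the bounded random variables
\begin{align*}
J_0&:=\sum_k\chi_k\pi(g_N-g_k)u_k(d_k),& J_1&:=\sum_k\chi_k'\pi(g_N-g_k)u_k(e_k'),\\
J_2&:=\sum_k\pi(g_N-g_k)u_k(e_k'),& J_3&:=\sum_k\pi(g_N-g_k)u_k(e_k).
\end{align*}

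Apply the isometry $\pi(-g_N)$ to $J_0$ and $J_1$. Their terms become adapted to the filtration generated by $\F_k$ and the auxiliary variables of index at most $k$. Given the past and $e_k$, the pairs $(\chi_k,d_k)$ and $(\chi_k',e_k')$ are independent and identically distributed. Hence $\|J_0\|_p\le\beta\|J_1\|_p$ by Lemma \ref{lem:pair}.

The terms $\zeta_k$ of $J_2$ are independent and centred given $\mathcal H$ and $(U_j)$. Thus every partition $I_1,\dots,I_m$ of $\{1,\dots,N\}$ satisfies
\[
\sum_{i=1}^m\Bigl\|\sum_{k\in I_i}\zeta_k\Bigr\|_p^q\le(c\beta\|J_2\|_p)^q .
\]
Assign the indices to the $m$ classes independently and uniformly at random. Each class then has the law of $\{k:\chi_k'=1\}$, and this set is independent of $(\zeta_k)$. Averaging over the partition and using $q\ge p$, we get $\|J_1\|_p\le c\beta m^{-1/q}\|J_2\|_p$.

Next, reverse time and use the $\sigma$-algebras $\mathcal H\vee\sigma(U_j,U_j':j\ge k)$. Lemma \ref{lem:pair} gives $\|J_2\|_p\le\beta\|J_3\|_p$. Altogether,
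\begin{equation}\label{eq:quarter}
\|J_0\|_p\le\tfrac14\|J_3\|_p .
\end{equation}

We now use \eqref{eq:conv} and the identity $\chi_k([d_k]-\mu_k)=\nu_k-\mu_k$. They give two telescoping sums:
\begin{align*}
\E(J_0|\mathcal H)&=\sum_kb\bigl(Q_{k-1}(\nu_k-\mu_k)\mu_{k+1}\cdots\mu_N\bigr)=b(Q_N-P),\\
J_0-J_3&=\sum_kb\bigl(Q_{k-1}(\nu_k-[e_k])[g_N-g_k]\bigr)=b(Q_N-[g_N]).
\end{align*}
Therefore $J_3=J_0-\E(J_0|\mathcal H)+b([g_N]-P)$, so $\|J_3\|_p\le2\|J_0\|_p+a$. By \eqref{eq:quarter},
\[
\|b(Q_N-P)\|_p\le\|J_0\|_p\le a/2 .
\]
For $I:=\{k:\chi_k=1\}$ we have $Q_N-P=([f_I]-P_I)P_{I^c}$. Convolving with $P_I$ yields
\begin{equation}\label{eq:thin}
\bigl\|b\bigl(([f_I]-P_I)P\bigr)\bigr\|_p\le a/2 .
\end{equation}

\emph{Step 2: the whole sum.} Take a random partition $I_1,\dots,I_m$ as above, independent of $\F_N$. Since $G$ is abelian,
\[
[f_N]-P=\sum_{i=1}^m[f_{I_1}+\dots+f_{I_{i-1}}]\,([f_{I_i}]-P_{I_i})\,P_{I_{i+1}}\cdots P_{I_m}.
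\]
By \eqref{eq:conv} and \eqref{eq:thin}, $\|b(([f_N]-P)P)\|_p\le ma/2$. Finally, write
\[
[f_N]=([f_N]-P)P+([f_N]-P)(1-P)+P .
\]
Using \eqref{eq:conv} for the middle term, we obtain
\[
\|b(f_N)\|_p\le ma/2+3\|b(P)\|_p\le(m+3)\|b(g_N)\|_p .\qedhere
\]
\end{proof}

\section{Good-$\lambda$ inequalities}

For a cocycle coming from an embedding, Theorem \ref{thm:nonlinear} gives a tail estimate. Stopping times turn it into a moment estimate.

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space which embeds coarsely or uniformly into a UMD space. Then $X$ has the decoupling property.
\end{theorem}

\begin{proof}
Take $b$ from Lemma \ref{lem:mean} and $C$ from Theorem \ref{thm:nonlinear}, both with $p=2$. For either type of embedding there are $s,t>0$ with $\rho(t)>10\,C\omega(s)$. Put $K:=t/s$.

Let $(d_k)$ be adapted and finitely valued. If $\|g_N\|_2\le s$, then $\|b(g_N)\|_2\le2\omega(s)$, and so $\rho(t)^2\P(\|f_N\|>t)\le4C^2\omega(s)^2$. After rescaling $(d_k)$, we get for all $\lambda>0$
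\begin{equation}\label{eq:tail}
\|g_N\|_2\le\lambda/K\quad\Longrightarrow\quad\P(\|f_N\|>\lambda)\le1/18 .
\end{equation}

Assume first that each $\mu_k$ is symmetric. Write $f_n^*:=\max_{k\le n}\|f_k\|$ and $d^*:=\max_k\|d_k\|$, and let $T_n:=\E(\|g_n\|^2|\F_N)^{1/2}$. The process $T$ is predictable. By conditional independence and symmetry, deleting terms from $g_n$ does not increase this conditional norm. In particular, $T$ is nondecreasing. Fix $\lambda>0$, let $\sigma$ be the first $n$ with $\|f_n\|>\lambda$, and define the predictable multipliers
\[
w_k:=\one\{\sigma<k,\ f_{k-1}^*\le3\lambda,\ T_k\le\lambda/K\}.
\]
Under $\P(\,\cdot\,|\sigma=n)$, the sequence $(w_ke_k)$ is a decoupled tangent sequence of $(w_kd_k)$, and its sum has $L^2$ norm at most $\lambda/K$. So \eqref{eq:tail} gives
\[
\P\Bigl(\Bigl\|\sum_kw_kd_k\Bigr\|>\lambda\Bigr)\le\tfrac1{18}\P(f_N^*>\lambda).
\]
On $\{f_N^*>3\lambda,\ d^*\le\lambda,\ T_N\le\lambda/K\}$ we have $\|f_\sigma\|\le2\lambda$. On this event $\sum w_kd_k=f_\tau-f_\sigma$, where $\tau$ is the first $n$ with $\|f_n\|>3\lambda$, so the sum has norm greater than $\lambda$. Hence
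\[
\P(f_N^*>3\lambda)\le\tfrac1{18}\P(f_N^*>\lambda)+\P(KT_N>\lambda)+\P(d^*>\lambda).
\]
By \cite[Lemma 2.6]{CV} and L\'evy's inequality,
\[
\P(d^*>\lambda)\le2\P(\max_k\|e_k\|>\lambda)\le4\P(\|g_N\|>\lambda).
\]
Integration against $2\lambda\,d\lambda$ gives $\|f_N^*\|_2\le D_0\|g_N\|_2$, where $D_0^2:=18(K^2+4)$.

Now drop the symmetry assumption, and sample $e_k$ as in the proof of Theorem \ref{thm:nonlinear}. The sequence $(d_k-e_k)$ is conditionally symmetric in the enlarged filtration. Its decoupled tangent sequence is the difference of two conditionally independent copies of $(e_k)$. Thus $\|f_N-g_N\|_2\le2D_0\|g_N\|_2$, which gives \eqref{eq:dec} with $D=1+2D_0$.

For general $d_k\in L^2(\Omega;X)$, choose finitely valued Borel maps $\phi_n$ with $\|\phi_n(x)\|\le2\|x\|$ and $\phi_n(x)\to x$ on a separable subspace containing the ranges. Then $(\phi_n(e_k))_k$ is a decoupled tangent sequence of $(\phi_n(d_k))_k$, and dominated convergence finishes the proof.
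\end{proof}

\begin{corollary}
Let $1<p\le2$. If a Banach space of type $p$ embeds coarsely or uniformly into a UMD space, then it has an equivalent $p$-uniformly smooth norm.
\end{corollary}

\begin{proof}
For martingale differences, decoupling in $L^p$ and type $p$ give $\|f_N\|_p^p\lesssim\|g_N\|_p^p\lesssim\sum_k\|d_k\|_p^p$. Apply Pisier's renorming theorem \cite{Pis}.
\end{proof}

\section{Banach function spaces}

A \emph{Banach function space} $X$ is an order ideal of $L^0$ over a $\sigma$-finite measure space, equipped with a complete lattice norm. For $r\ge1$, its \emph{convexification} is
\[
X^{(r)}:=\{x:|x|^r\in X\},\qquad\|x\|_{X^{(r)}}:=\||x|^r\|_X^{1/r}.
\]
By a \emph{finite section} of $X$ we mean the span $E$ of finitely many disjoint indicator functions $\iota_1,\dots,\iota_n\in X$. Suprema, powers and quadratic variations of $E$-valued objects are taken coordinatewise. If $X$ has finite cotype, then $X$ and $X^{(r)}$ are order continuous \cite[Section 1.a]{LT}, so simple functions are dense in both.

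From now on $(\F_t)_{t\ge0}$ is the augmented filtration of a Brownian motion $W$, and all events belong to $\F_\infty$. For an event $A$ and $0<\eta<1$, put
\[
\tau_\eta(A):=\inf\{t:\P(A|\F_t)\ge\eta\},\qquad H_\eta(A):=\{\tau_\eta(A)<\infty\}.
\]
The martingale $\P(A|\F_t)$ is continuous and converges to $\one_A$. Thus $A\subset H_\eta(A)$ almost surely. Moreover, if $\P(A)\le\eta$, then $\P(A|\F_{\tau_\eta(A)})=\eta\one_{H_\eta(A)}$. In this case
\begin{equation}\label{eq:halo-id}
\P(A|\F_\sigma)=\eta\,\P(H_\eta(A)|\F_\sigma)\qquad\text{for all stopping times }\sigma\le\tau_\eta(A).
\end{equation}

We begin with an analogue of the $A_\infty$ condition.

\begin{lemma}\label{lem:small}
Let $X$ be a Banach function space with the decoupling property. For each $\epsilon>0$ there is $\eta\in(0,1)$ with the following property. Let $v_j\ge0$ be countably many vectors in a finite section $E$, let $\tau_j$ be stopping times, and let $G_j\subset H_j:=\{\tau_j<\infty\}$ be events with $\P(G_j|\F_{\tau_j})\le\eta$. Then
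\[
\Bigl\|\sum_jv_j\one_{G_j}\Bigr\|_{L^2(E)}\le\epsilon\Bigl\|\sum_jv_j\one_{H_j}\Bigr\|_{L^2(E)} .
\]
\end{lemma}

\begin{proof}
Since $X$ has finite cotype, the Khintchine--Maurey inequality \cite[Section 7.2]{HNVW2} bounds the $L^2$ norm of a Gaussian sum $\sum\gamma_kx_k$ by a constant times $\|(\sum x_k^2)^{1/2}\|_X$. Apply this and \eqref{eq:dec} to elementary stochastic integrals. By density, there is a constant $D_1$, independent of $E$, such that
\begin{equation}\label{eq:upper}
\|L_\infty\|_{L^2(E)}\le D_1\|\langle L\rangle_\infty^{1/2}\|_{L^2(E)}
\end{equation}
for all $L^2$-bounded $E$-valued martingales $L$ with $L_0=0$.

By monotone convergence we may assume that the family is finite. Fix $\gamma\in(0,1/2]$. For a given $j$ let $z_t:=\eta+(1-\eta)\P(G_j|\F_t)\in[\eta,1]$, and put
\[
L^j_t:=\gamma\int_{\tau_j\wedge t}^tz^{\gamma-1}\,dz,\qquad R_j:=\frac{\gamma(1-\gamma)}2\int_{\tau_j}^\infty z^{\gamma-2}\,d\langle z\rangle .
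\]
Both vanish outside $H_j$. It\^o's formula gives $z_\infty^\gamma+R_j=z_{\tau_j}^\gamma+L^j_\infty$, so $R_j\in L^2$. Since $z\le1$, we also have $\langle L^j\rangle_\infty\le4\gamma R_j$. Therefore
\[
\one_{G_j}+R_j\le(2\eta)^\gamma\one_{H_j}+L^j_\infty,\qquad\langle L^j\rangle_\infty^{1/2}\le\sqrt\gamma\,(R_j+\one_{H_j}).
\]
Let $y$ and $h$ be the $L^2(E)$ norms of $\sum v_j(\one_{G_j}+R_j)$ and $\sum v_j\one_{H_j}$. Apply \eqref{eq:upper} to $L:=\sum v_jL^j$, using $\langle L\rangle^{1/2}\le\sum v_j\langle L^j\rangle^{1/2}$. We get
\[
y\le(2\eta)^\gamma h+D_1\sqrt\gamma\,(y+h).
\]
Choosing first $\gamma$ and then $\eta$ small enough gives $y\le\epsilon h$.
\end{proof}

The next proposition will be applied twice. It relies on the following consequence of \cite[Theorem 13 and Remark 14]{BY}, see also \cite{Burk81}. Suppose that $0<p_1\le p_2<\infty$, and that $\|g^*\|_{p_1}\lesssim\|f^*\|_{p_2}$ for all Paley--Walsh martingales $f$ in a Banach space and all their transforms $g$ by predictable signs. Then the space is UMD.

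\begin{proposition}\label{prop:criterion}
Let $X$ be a Banach function space with the decoupling property, and let $p\ge2$ and $\kappa,C>0$. Assume that
\begin{equation}\label{eq:halo}
\Bigl\|\sup_kv_k\one_{H_\eta(A_k)}\Bigr\|_{L^2(X)}\le C\eta^{-\kappa}\Bigl\|\sum_kv_k\one_{A_k}\Bigr\|_{L^p(X)}
\end{equation}
for $\eta=2^{-l}$, $l\ge1$, and for all finite families of events $A_k$ and simple functions $v_k\ge0$ in $X$. Then $X^{(r)}$ is UMD for every $r\ge1$ with $r>\kappa$.
\end{proposition}

\begin{proof}
Fix a finite section $E$. No constant below depends on $E$. For a nonnegative $E$-valued random variable $U=\sum_iU_i\iota_i$, put
\[
\Sigma(U):=\sum_i\sum_{j\in\mathbb Z}2^{jr}\iota_i\one_{\{U_i>2^j\}},\qquad\text{so that}\quad2^{-r}U^r\le\Sigma(U)\le2U^r .
\]

\emph{Step 1: a maximal inequality.} Let $h\ge0$ be bounded and $E$-valued. Let $m_l$ have the coordinates $m_{l,i}:=\sup_j2^j\one_{H_{2^{-l}}(\{h_i>2^j\})}$. We have
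\[
\E(h_i|\F_t)\le\sum_j2^j\P(h_i>2^j|\F_t).
\]
If the $j$th conditional probability lies in $[2^{-l},2^{1-l}]$, then $2^j\le m_{l,i}$. Grouping the indices $j$ accordingly, we get $\sup_t\E(h|\F_t)\le4\sum_{l\ge1}2^{-l}m_l$. By \eqref{eq:halo} and monotone convergence,
\[
\|m_l^r\|_{L^2(E)}\le C2^{l\kappa}\|\Sigma(h)\|_{L^p(E)}.
\]
Since $\kappa<r$, summation over $l$ gives
\begin{equation}\label{eq:doob}
\bigl\|\sup_t\E(h|\F_t)\bigr\|_{L^{2r}(E^{(r)})}\lesssim\|h\|_{L^{pr}(E^{(r)})}.
\end{equation}

\emph{Step 2: square functions.} Let $M$ be a bounded $E$-valued martingale with $M_0=0$. Let $(U,U')$ be the pair $(\sup_t|M_t|,\langle M\rangle_\infty^{1/2})$, in either order. Let $\tau_{ij}$ be the first time at which the running version of $U_i$ exceeds $2^j$, so that $\{\tau_{ij}<\infty\}=\{U_i>2^j\}$. For $0<\alpha<1$ put
\[
G_{ij}:=\{U_i>2^{j+1},\ U_i'\le\alpha2^j\}.
\]
The scalar good-$\lambda$ inequality gives $\P(G_{ij}|\F_{\tau_{ij}})\le2\alpha^2$. To see this, stop when the running version of $U_i'$ exceeds $\alpha2^j$, and apply the It\^o isometry after time $\tau_{ij}$. Moreover,
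\[
2^{-r}\Sigma(U)\le\sum_{i,j}2^{jr}\iota_i\one_{G_{ij}}+\Sigma(U'/\alpha).
\]
For small $\alpha$, Lemma \ref{lem:small} bounds the $L^2(E)$ norm of the double sum by $2^{-r-1}\|\Sigma(U)\|_{L^2(E)}$, which is finite. Absorbing this term, we obtain
\begin{equation}\label{eq:bdg}
\bigl\|\sup_t|M_t|\bigr\|_{L^{2r}(E^{(r)})}\eqsim\bigl\|\langle M\rangle_\infty^{1/2}\bigr\|_{L^{2r}(E^{(r)})}.
\end{equation}

\emph{Step 3: transforms.} Let $f$ be a finite $E$-valued Paley--Walsh martingale starting at zero, and let $g$ be a transform of $f$ by predictable signs. Realize the underlying Rademacher variables as the increments of $W$ between successive exits from intervals of radius one. Then $f$ and $g$ are samples of bounded stochastic integrals $M$ and $M'$ with $\langle M\rangle=\langle M'\rangle$ and $M_\infty=f_N$. Apply \eqref{eq:bdg} to $M'$ and $M$, and then \eqref{eq:doob} to $|M_\infty|$. For the maximal functions in the norm of $E^{(r)}$, this gives $\|g^*\|_{2r}\lesssim\|f^*\|_{pr}$. By density the same holds in $X^{(r)}$, which is therefore UMD.
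\end{proof}

For the construction of embeddings we use Assouad's theorem \cite{Ass}, applied pointwise as for $L^p$ spaces in \cite{AB}. For $r\ge1$ it provides functions $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ with $\psi_i(0)=0$ and $\sum_i|\psi_i(a)-\psi_i(a')|\eqsim_r|a-a'|^{1/r}$. Thus the map $\Phi(x):=(\psi_i\circ x)_{i=1}^n$ from $X$ to $(X^{(r)})^n$ satisfies
\begin{equation}\label{eq:snow}
\|\Phi(x)-\Phi(y)\|\eqsim_r\|x-y\|_X^{1/r},\qquad x,y\in X.
\end{equation}

\begin{theorem}\label{thm:lattice}
Let $X$ be a Banach function space. Then the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $X$ embeds coarsely into a UMD space;
\item $X$ embeds uniformly into a UMD space;
\item $X$ has the decoupling property;
\item $X^{(r)}$ is UMD for all sufficiently large $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:snow}, (iv) implies (i) and (ii). Each of these implies (iii) by Theorem \ref{thm:main}.

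(iii) $\Rightarrow$ (iv): Take $\eta_0$ from Lemma \ref{lem:small} with $\epsilon=1/2$, and let $\lambda:=1-\eta_0$. Apply the lemma to $\tau_\lambda(A_k)$ and $G_k:=H_\lambda(A_k)\setminus A_k$. It gives
\begin{equation}\label{eq:double}
\Bigl\|\sum_kv_k\one_{H_\lambda(A_k)}\Bigr\|_{L^2(X)}\le2\Bigl\|\sum_kv_k\one_{A_k}\Bigr\|_{L^2(X)}.
\end{equation}
Next, $H_{\lambda\eta}(A)\subset H_\lambda(H_\eta(A))$ for all $\eta\in(0,1)$. This is trivial if $\P(A)>\eta$, and otherwise it follows from \eqref{eq:halo-id} with $\sigma=\tau_{\lambda\eta}(A)$. So \eqref{eq:double} holds with $\lambda^m$ and $2^m$ in place of $\lambda$ and $2$. Hence \eqref{eq:halo} holds with $p=2$ and $\kappa=\log2/\log(1/\lambda)$, and Proposition \ref{prop:criterion} applies.
\end{proof}

\begin{corollary}\label{cor:example}
There is a uniformly convex Banach space with a $1$-unconditional basis, of type $2$ and of cotype $q$ for every $q>2$, which embeds neither coarsely nor uniformly into any UMD space.
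\end{corollary}

\begin{proof}
Define $E_0(a,a'):=\mathbb R$ and $E_{n+1}(a,a'):=\ell^a_2(\ell^{a'}_2(E_n(a,a')))$, where $\ell^a_2$ is the two-dimensional $\ell^a$ space. Qiu \cite[Theorem 3.10]{Qiu} proved that the UMD constants of $E_n(a,a')$ tend to infinity with $n$ whenever $a\ne a'$. Note that $E_n(a,a')^{(r)}=E_n(ra,ra')$. So we can choose $n_m$ such that $F_m:=E_{n_m}(2,2+1/m)$ has the following property: for $r=1,\dots,m$, the UMD constant of $F_m^{(r)}$ for the exponent $2$ is at least $m$.

Let $X$ be the $\ell^2$-sum of the spaces $F_m$. Then $X^{(r)}$ is not UMD for any integer $r\ge1$, and Theorem \ref{thm:lattice} excludes both types of embedding. The lattice $X$ is $2$-convex and $3$-concave with constants one, so it is uniformly convex and of type $2$ \cite[Section 1.f]{LT}. For every $q>2$ it has a $q$-concave band of finite codimension, so it has cotype $q$.
\end{proof}

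The unit sphere of this space is uniformly homeomorphic to that of $\ell^2$ by \cite{OS}. The obstruction is therefore not visible on the sphere.

\section{Compression estimates}

To find the optimal compression we need the best exponent $\kappa$ in \eqref{eq:halo}. In this section $(\eps_k)$, $(\eps_k')$ and $(\eps_k'')$ are Rademacher sequences, independent of each other and of $W$. For a finite sequence $u=(u_k)$ in $L^p(\Omega;Y)$, write
\[
\mathcal R(u):=\Bigl\|\sum_k\eps_ku_k\Bigr\|_p .
\]
Multiplying each $u_k$ by the indicator of an event does not increase $\mathcal R(u)$. If $Y$ is UMD, then Bourgain's version of Stein's inequality \cite[Theorem 4.2.23]{HNVW1} gives
\begin{equation}\label{eq:stein}
\mathcal R\bigl((\E(u_k|\F_{\tau_k}))_k\bigr)\le\beta\,\mathcal R(u)
\end{equation}
for deterministic times $\tau_k$. The same holds for stopping times. For finitely valued ones, split the $k$th term over the disjoint events $\{\tau_k=t\}$ and give each piece its own sign. General stopping times are approximated from above.

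The next lemma with $\delta=0$ is immediate from \eqref{eq:stein}. The gain $\delta>0$ is what allows us to reach the endpoint in Theorem \ref{thm:sharp}.

\begin{lemma}\label{lem:gain}
Let $Y$ be UMD and $1<p<\infty$. There is $\delta\in(0,1)$, depending only on $p$ and on the UMD and type constants of $Y$, with the following property. Let $\eta=2^{-l}$ with $l\ge1$, and let $A_k$ be finitely many events with $\P(A_k)\le\eta$. Let $u_k\in L^p(\Omega;Y)$ be $\F_{\tau_\eta(A_k)}$-measurable and vanish outside $H_\eta(A_k)$. Then
\[
\mathcal R(u)\le2\beta\eta^{\delta-1}\mathcal R\bigl((\one_{A_k}u_k)_k\bigr).
\]
\end{lemma}

\begin{proof}
We suppress the index $k$. For $0\le j<l$, put
\[
\eta_j:=2^j\eta,\qquad\tau^j:=\tau_{\eta_j}(A),\qquad H^j:=H_{\eta_j}(A),\qquad s_j:=\eta_j\mathcal R(\one_{H^j}u).
\]
By \eqref{eq:halo-id}, for $i\le j$,
\[
\eta_i\one_{H^i}=\P(A|\F_{\tau^i})=\eta_j\P(H^j|\F_{\tau^i}).
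\]
So \eqref{eq:stein} gives $s_i\le\beta s_j$ and $s_i\le\beta\mathcal R(\one_Au)$. The sets $D^j:=H^j\setminus H^{j+1}$ are disjoint, and $2\eta_j\P(D^j|\F_{\tau^i})=\eta_i\one_{H^i}$ for $i\le j<l-1$. Thus, whenever $i+n<l$, \eqref{eq:stein} also gives
\[
ns_i\le\beta\,\mathcal R\Bigl(\sum_{j=i}^{i+n-1}2\eta_j\one_{D^j}u\Bigr).
\]
By disjointness, the right-hand side does not change if the $n$ terms are multiplied by arbitrary signs. The space $L^p(Y)$ has some type $a>1$, say with constant $T$. Hence
\[
ns_i\le\beta T\Bigl(\sum_{j=i}^{i+n-1}(2s_j)^a\Bigr)^{1/a}\le2\beta^2Tn^{1/a}s_{i+n}.
\]
Fix $n\ge2$ with $2\beta^2Tn^{1/a-1}\le1/2$. Then $s_i\le s_{i+n}/2$, and iteration gives
\[
\eta\,\mathcal R(u)=s_0\le2^{-\lfloor(l-1)/n\rfloor}\beta\,\mathcal R(\one_Au)\le2\beta\eta^{1/n}\mathcal R(\one_Au).
\]
Take $\delta:=1/n$.
\end{proof}

This inequality has a nonlinear version with the same exponent.

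\begin{proposition}\label{prop:stein}
Let $Y$ be UMD and $1<p<\infty$. There are $C>0$ and $\delta\in(0,1)$, depending only on $p$ and on the UMD and type constants of $Y$, with the following property. Let $b:G\to Y$ be a cocycle on an abelian group, let $v_k\in G$, and let $\eta$ and $A_k$ be as in Lemma \ref{lem:gain}. Then
\[
\Bigl\|b\Bigl(\sum_k(\eps_k'-\eps_k'')v_k\one_{H_\eta(A_k)}\Bigr)\Bigr\|_p\le C\eta^{\delta-1}\Bigl\|b\Bigl(\sum_k\eps_k'v_k\one_{A_k}\Bigr)\Bigr\|_p .
\]
\end{proposition}

\begin{proof}
Write $\tau_k:=\tau_\eta(A_k)$. Let $I$ be the random set of indices $k$ with $\tau_k<\infty$, and let $J\subset I$ be the set of those $k$ for which $A_k$ occurs. Order $I$ by declaring $j\prec k$ if $\tau_j<\tau_k$, or if $\tau_j=\tau_k$ and $j<k$. For a set $B$ of indices, put $S_B:=\sum_{k\in B}\eps_k'v_k$. For $k\in I$, let $P_k$ be the law of $S_{\{j\prec k\}}$ with respect to the signs $\eps'$, and define
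\[
u_k:=\tfrac12\eps_k'\,\pi(-S_{\{j\preceq k\}})\,\pi(P_k)\bigl(b(v_k)-b(-v_k)\bigr).
\]
For $k\notin I$, put $u_k:=0$. As a random variable with values in the UMD space $L^p(\eps';Y)$, $u_k$ is $\F_{\tau_k}$-measurable. So Lemma \ref{lem:gain} applies to $u=(u_k)$.

Now fix the Brownian path, and reveal the signs $\eps_k'$, $k\in I$, in decreasing order with respect to $\prec$. By \eqref{eq:conv}, the martingale difference of $b(S_I)$ belonging to the index $k$ is $\pi(S_I)u_k$. The isometry $\pi(S_I)$ is the same for all $k$. Hence the UMD property gives
\[
\|b(S_I)-\E_{\eps'}b(S_I)\|_p\le\beta\,\mathcal R(u).
\]
The variable $b(S_{I\setminus J})$ does not depend on the signs with indices in $J$. Therefore, for $k\in J$, the vector $\pi(S_I)u_k$ is also the martingale difference of
\[
b(S_I)-b(S_{I\setminus J})=\pi(S_{I\setminus J})b(S_J).
\]
The UMD property, with multipliers in $\{-1,0,1\}$, now gives
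\[
\mathcal R\bigl((\one_{A_k}u_k)_k\bigr)\le2\beta\|b(S_J)\|_p .
\]
Finally, $\|b(x-y)\|=\|b(x)-b(y)\|$, so the left-hand side in the statement is at most $2\|b(S_I)-\E_{\eps'}b(S_I)\|_p$. Combine these estimates with Lemma \ref{lem:gain}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $X$ be a Banach function space and $0<\theta\le1$. Then the following are equivalent:
\begin{enumerate}[\rm(i)]
\item there is a coarse embedding of $X$ into a UMD space which satisfies \eqref{eq:comp};
\item the metric space $(X,\|x-y\|^\theta)$ has a bi-Lipschitz embedding into a UMD space;
\item $X^{(1/\theta)}$ is UMD.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (iii) $\Rightarrow$ (ii) follows from \eqref{eq:snow}, and (ii) $\Rightarrow$ (i) is clear.

(i) $\Rightarrow$ (iii): By Theorem \ref{thm:main}, $X$ has the decoupling property. Let $V$ be the target, and fix $p$ with $p\theta\ge2$. Lemma \ref{lem:mean} provides a cocycle $b$ such that
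\[
\|x\|^\theta\lesssim1+\|b(x)\|,\qquad\|b(x)\|\lesssim1+\|x\|,\qquad x\in X.
\]
Let $\delta=\delta(p,V)$ be given by Proposition \ref{prop:stein}. We claim that \eqref{eq:halo} holds with
\begin{equation}\label{eq:kappa}
\kappa=(1-\delta)/\theta .
\end{equation}

If $\P(A_k)>\eta$, replace $A_k$ by a subset of probability $\eta$. This leaves $H_\eta(A_k)=\Omega$ unchanged and does not increase the right-hand side of \eqref{eq:halo}. By homogeneity, assume that $\|\sum v_k\one_{A_k}\|_{L^p(X)}\le1$. Since $v_k\ge0$, we have $|\sum\eps_k'v_k\one_{A_k}|\le\sum v_k\one_{A_k}$. So Proposition \ref{prop:stein} shows that
\[
Z:=\sum_k(\eps_k'-\eps_k'')v_k\one_{H_\eta(A_k)}\qquad\text{satisfies}\qquad\|Z\|_{L^{p\theta}(X)}^\theta\lesssim1+\|b(Z)\|_p\lesssim\eta^{\delta-1}.
\]
By Jensen's inequality, $\E_{\eps',\eps''}|Z|\ge\sup_kv_k\one_{H_\eta(A_k)}$. As $p\theta\ge2$, the claim follows. Finally, $\kappa<1/\theta$, so Proposition \ref{prop:criterion} applies with $r=1/\theta$.
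\end{proof}

We conclude with a nonlinear counterpart of Rubio de Francia's self-improvement theorem for UMD function spaces \cite{RdF}.

\begin{corollary}\label{cor:stable}
For every UMD space $V$ there is $\theta_V<1$ with the following property. If a Banach function space $X$ has a coarse embedding into $V$ which satisfies \eqref{eq:comp} for some $\theta\in(\theta_V,1]$, then $X$ is UMD.
\end{corollary}

\begin{proof}
Let $\theta_V:=\max\{1/2,\,1-\delta(4,V)\}$. For $\theta>\theta_V$ we may take $p=4$ in the preceding proof, and then $\kappa<1$ by \eqref{eq:kappa}. Apply Proposition \ref{prop:criterion} with $r=1$.
\end{proof}

The threshold has to depend on $V$. Indeed, by \eqref{eq:snow} the space $L^1$, which is not UMD, embeds into $L^r$ with $\theta=1/r$ for every $r>1$.

\end{document}
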